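\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Wy}{\mathsf{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title[Convex groups of optimal transport maps]{Convex groups of optimal transport maps: a classification, and variational inference beyond mean-field and radial families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mean-field and radial variational inference become convex problems in a Hilbert space because the underlying transport maps form a convex group of optimal transport maps. We determine all such groups of real-analytic maps, in every dimension. The maximal ones are products of \emph{spectral groups}, each of which applies one increasing function to a system of generalized eigenvalues. Coordinatewise and radial maps are the two cases with a single eigenvalue. The other cases include eigenvalue maps of Hermitian matrices and singular value maps of rectangular matrices. The proof linearizes the Wasserstein space along an orbit and extracts an isoparametric submanifold. The new families can be much more accurate than the known ones. We exhibit well-conditioned log-concave targets in dimension $d$ on which a spectral family has Kullback--Leibler error at most $2$, while every Gaussian, mean-field or radial approximation has error $\Omega(d)$.
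\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Variational inference (VI) replaces a target $\pi\propto e^{-U}$ on $\R^d$ by a minimizer of $\KL(q\|\pi)$ over a tractable family $\mathcal Q$. The choice of $\mathcal Q$ decides both how good the approximation is and whether it can be computed. Recent algorithms with global guarantees use the geometry of $\mathcal Q$ in the Wasserstein space, and they concentrate on three families: Gaussians \cite{lambert}, product measures \cite{jcp}, and radially symmetric measures \cite{radvi}.

The last two are especially simple. Fix a reference measure $\sigma$ and represent $q$ by the optimal transport map $T_\sigma^q$. This is \emph{linearized optimal transport} (LOT). On product measures and on radial measures the representation is exact,
\begin{equation}\label{eq:iso}
W_2(q,q')=\|T_\sigma^q-T_\sigma^{q'}\|_{L^2(\sigma)},
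\end{equation}
and its image is convex. For log-concave $\pi$, VI is then convex optimization in a Hilbert space.

The reason for \eqref{eq:iso} is \emph{compatibility}: the optimal maps involved compose to optimal maps. Cloninger, Hamm, Khurana and Moosm\"uller \cite{lotwassmap} use compatibility to give a dataset of measures Euclidean coordinates from one transport map per measure. They take it as a hypothesis on the data. We take their linearization as the starting point for a different question:
\begin{quote}
\emph{Which variational families can be linearized exactly, by a convex set of maps that does not depend on the reference? Are there any besides mean-field families, radial families and their products?}
\end{quote}
By Proposition~\ref{prop:families}, this asks for the convex sets of optimal transport maps that are also groups under composition. We give two results.
\begin{enumerate}
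\item \textbf{Classification.} We list all maximal convex groups of real-analytic optimal transport maps. There are new ones in every dimension $d\ge3$.
\item \textbf{Spectral variational inference.} The new groups give convex VI algorithms. On some matrix-valued targets they reduce the error from order $d$ to a constant.
\end{enumerate}

\subsection{Previous work}
Compatible deformations were studied by Boissard, Le Gouic and Loubes \cite{bll}, who used them to compute Wasserstein barycenters. The standard examples, collected in \cite[Section 2.3]{pz}, are coordinatewise maps in an orthonormal basis, radial maps, and commuting positive linear maps. Convex groups of transport maps appear in Aldroubi, Li and Rohde \cite{alr}, where they make signal classes convex in LOT coordinates. Khurana et al.\ \cite{kkcm} relate compatibility to shared eigenspaces of Jacobians, and that observation is also our first step.

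Jiang, Chewi and Pooladian \cite{jcp} turned compatibility into an algorithm for mean-field VI. The radial case was developed in \cite{radvi}, and accelerated methods for the Gaussian, mean-field and radial families in \cite{nylof}. Variational families generated by Lie group actions are considered in \cite{berthet}. These works leave open whether the list of compatible examples is complete, and we know of no earlier classification.

Several of our tools come from other fields. The convexity of spectral functions is classical \cite{davis,lewis}. The structure theory of isoparametric submanifolds is due to Terng \cite{terng}. Lemma~\ref{lem:iso} is a relative of the results of Wang \cite{wang} and Alexandrino \cite{alex} on transnormal maps. Our upper bound for matrix targets adapts the change of variables of Shcherbina \cite{shch} and Bekerman, Figalli and Guionnet \cite{bfg}.

\subsection{Classification}
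The model example acts on symmetric matrices. For an increasing function $h$, let
\[
S_h\big(O\operatorname{diag}(t_1,\dots,t_k)O^\top\big)=O\operatorname{diag}\big(h(t_1),\dots,h(t_k)\big)O^\top .
\]
This map is the gradient of a convex function. It is linear in $h$, and $S_h\circ S_{\tilde h}=S_{h\circ\tilde h}$. Our main result says that every example is built in this way.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
The maximal convex groups of real-analytic optimal transport maps of $\R^d$ are exactly the orthogonal products, up to translation, of groups $\{S_h\}$ acting on the generalized eigenvalues in Table~\ref{tab:list}.
\end{theorem}

Three comments help to place this result.
\begin{itemize}
\item No symmetry is assumed. The matrix structure is forced by convexity and closure under composition.
\item Every such group is parametrized by at most $d$ functions of one variable, which is the count for mean-field maps. So exact linearization can change the kind of dependence that a family captures, but it cannot give a larger parametrization.
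\item Analyticity cannot be replaced by smoothness (Section~\ref{sec:conditions}).
\end{itemize}

\subsection{Spectral variational inference}
Linearization reduces VI over a spectral group to a convex problem in the scalar function $h$ (Proposition~\ref{prop:alg}). The gain over the three standard families can be proportional to the dimension.

\begin{theorem}[Informal version of Theorem~\ref{thm:sep}]
There are log-concave targets on $n\times n$ Hermitian matrices, with condition number at most $4$, for which spectral VI has error at most $2$. Gaussian VI, radial VI, and mean-field VI in any orthonormal basis all have error $\Omega(d)$ on these targets, where $d=n^2$.
\end{theorem}

\subsection{Organization of the paper}
Section~\ref{sec:background} gives the background. Section~\ref{sec:main} constructs the spectral groups and states the main theorem, and Section~\ref{sec:proof} proves that the list is complete. Section~\ref{sec:vi} treats variational inference. Section~\ref{sec:conditions} discusses the hypotheses. Maximality and the separation theorem are proved in Appendices~\ref{ap:max} and~\ref{ap:sep}.

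\section{Notation and Background}\label{sec:background}

Table~\ref{tab:notation} collects the recurring symbols.

\begin{table}[h]
\begin{tabular}{|c|l|c|}
\hline
\textbf{Notation}&\textbf{Meaning}&\textbf{Reference}\\ \hline
$T_\sigma^q$& optimal transport map from $\sigma$ to $q$&Section~\ref{sec:lot}\\ \hline
$\Sigma$, $\varphi_x$& affine normal space, parallel transport&Section~\ref{sec:isop}\\ \hline
$\Wy$& Weyl group&Theorem~\ref{thm:terng}\\ \hline
$S_h$& spectral map with profile $h$&Definition~\ref{def:spec}\\ \hline
$h[s,t]$& $\int_0^1h'(\theta s+(1-\theta)t)\,d\theta$, the divided difference&\eqref{eq:eig}\\ \hline
$\A_x$& algebra generated by the Jacobians at $x$&Section~\ref{sec:proof}\\ \hline
$N_x$& span of the displacements at $x$&Section~\ref{sec:proof}\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Linearized optimal transport and compatibility}\label{sec:lot}
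Let $\sigma$ and $q$ have finite second moments, with $\sigma$ absolutely continuous. By Brenier's theorem \cite{brenier}, their optimal coupling for the quadratic cost is unique. It is induced by the a.e.\ unique gradient of a convex function that pushes $\sigma$ to $q$. We denote this map by $T_\sigma^q$.

\begin{definition}
A \emph{Brenier diffeomorphism} is a real-analytic diffeomorphism $g$ of $\R^d$ whose Jacobian $Dg(x)$ is symmetric positive definite at every $x$. A \emph{convex compatible group} is a set $G$ of Brenier diffeomorphisms that is a group under composition and is closed under pointwise convex combinations.
\end{definition}

If $g,\tilde g\in G\cap L^2(\sigma)$, then $\tilde g\circ g^{-1}$ is the gradient of a convex function. It is therefore the optimal map from $g_\sharp\sigma$ to $\tilde g_\sharp\sigma$, and
\begin{equation}\label{eq:isoG}
W_2(g_\sharp\sigma,\tilde g_\sharp\sigma)=\|g-\tilde g\|_{L^2(\sigma)} .
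\end{equation}
The geodesic between these measures is $((1-s)g+s\tilde g)_\sharp\sigma$. This is the exact linearization of \cite{bll} and \cite[Lemma A.3]{lotwassmap}. It has the following converse.

\begin{proposition}\label{prop:families}
Let $\mathcal Q$ be a nonempty set of measures with positive densities and finite second moments, such that the optimal maps between its members are Brenier diffeomorphisms. Suppose that
\begin{enumerate}[(i)]
\item $\mathcal Q$ is geodesically convex;
\item \eqref{eq:iso} holds for all $\sigma,q,q'\in\mathcal Q$;
\item the set $G=\{T_\sigma^q:q\in\mathcal Q\}$ is the same for every $\sigma\in\mathcal Q$.
\end{enumerate}
Then $G$ is a convex compatible group and $\mathcal Q=G_\sharp\sigma$.
\end{proposition}

\begin{proof}
The set $G$ contains $\id$, and it contains $(T_\sigma^q)^{-1}=T_q^\sigma$ by (iii). By (ii), the coupling $(T_\sigma^q,T_\sigma^{q'})_\sharp\sigma$ is optimal, so $T_q^{q'}\circ T_\sigma^q=T_\sigma^{q'}$. By (iii), any two elements of $G$ can be written as $T_\sigma^q$ and $T_q^{q'}$. Hence $G$ is a group. Finally, $(1-s)T_\sigma^q+sT_\sigma^{q'}$ is the gradient of a convex function and pushes $\sigma$ to a point of the geodesic from $q$ to $q'$. It belongs to $G$ by (i).
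\end{proof}

\subsection{Isoparametric submanifolds}\label{sec:isop}
Let $M\subset\R^d$ be a connected, closed, embedded submanifold. A normal field $\xi$ is \emph{parallel} if its derivative $\partial_v\xi$ is tangent for every tangent vector $v$. In that case $\partial_v\xi=-\Sh_\xi v$, where $\Sh_\xi$ is the symmetric \emph{shape operator}.

Suppose that parallel fields span every normal space. Fix $x_0\in M$, and let $\Sigma$ be the affine normal space through $x_0$. Parallel transport gives isometries from $\Sigma$ onto the other affine normal spaces:
\[
\varphi_x\big(x_0+\xi(x_0)\big)=x+\xi(x),\qquad x\in M,\quad \xi\text{ parallel}.
\]

We call $M$ \emph{isoparametric} if the eigenvalues of $\Sh_\xi$ are constant on $M$ for every parallel $\xi$. A point is allowed. The tangent spaces then split orthogonally as $\bigoplus_\alpha T_\alpha(x)$, and there are parallel fields $n_\alpha$ such that $\Sh_\xi=\langle n_\alpha,\xi\rangle$ on $T_\alpha$. Put $L_\alpha(y)=1-\langle n_\alpha(x_0),y-x_0\rangle$. Differentiating in $x$ gives
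\begin{equation}\label{eq:wein}
\partial_v\varphi_x(y)=L_\alpha(y)\,v\qquad\text{for }v\in T_\alpha(x).
\end{equation}
The sets $\{L_\alpha=0\}\subset\Sigma$ with $n_\alpha\ne0$ are the \emph{focal hyperplanes}.

\begin{theorem}[{Terng \cite{terng}; see \cite[Chapter 6]{pt}}]\label{thm:terng}
Let $M$ be isoparametric.
\begin{enumerate}[(T1)]
\item $M$ is an orthogonal product of a compact isoparametric submanifold and an affine subspace. If $M$ is compact, all $n_\alpha$ are nonzero. The reflections in the focal hyperplanes generate a finite group $\Wy$, the \emph{Weyl group}.
\item The sets $M_y=\{\varphi_x(y):x\in M\}$, $y\in\Sigma$, cover $\R^d$. Any two are equal or disjoint, and $M_y\cap\Sigma=\Wy y$.
\item If $M$ is compact, every $\Wy$-invariant polynomial on $\Sigma$ extends to a polynomial on $\R^d$ that is constant on each $M_y$.
\item Let $M$ be compact, and let $0\in\Sigma$ be fixed by $\Wy$. Suppose that $\Sigma=\bigoplus_j\Sigma_j$ orthogonally, with each $n_\alpha(x_0)$ in one summand. Then $\R^d=\bigoplus_jE_j$ and $M=\prod_jM_j$, where $M_j\subset E_j$ is compact and isoparametric with normal space $\Sigma_j$.
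\end{enumerate}
\end{theorem}

A finite group of isometries has a fixed point. When $M$ is compact we take a fixed point of $\Wy$ as the origin. Then every $L_\alpha$ is linear, \eqref{eq:wein} gives $\varphi_x(0)=0$, and every $\varphi_x$ is linear.

\section{Spectral Groups and Main Theorem}\label{sec:main}

\subsection{The spectral groups}

\begin{definition}\label{def:spec}
A \emph{spectral system} on a Euclidean space $E$ consists of a compact isoparametric submanifold, centered as above, and an orthonormal basis $e_1,\dots,e_k$ of $\Sigma$ in which $\Wy$ is one of the following groups:
\begin{itemize}
\item all permutations of the coordinates (type A);
\item all signed permutations (type B);
\item all signed permutations with an even number of sign changes, $k\ge2$ (type D).
\end{itemize}
By (T2), each $z\in E$ equals $\varphi_x(\sum_it_ie_i)$, where $t$ is unique up to $\Wy$. We call the $t_i$ the \emph{eigenvalues} of $z$. For an analytic function $h:\R\to\R$, required to be odd in types B and D, set
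\begin{equation}\label{eq:Sh}
S_h(z)=\varphi_x\Big(\sum_ih(t_i)e_i\Big).
\end{equation}
Such an $h$ is \emph{admissible} if it is onto and $h'>0$.
\end{definition}

Known classification results make the spectral systems explicit, as shown in Table~\ref{tab:list}. The rows in which $M$ is a point, a sphere or a product of two spheres are immediate from (T4). Type A with $k=3$ is Cartan's theorem \cite{cartan}. The other rows with $k\ge3$ follow from Thorbergsson's theorem \cite{thor}: a full, irreducible, compact isoparametric submanifold of codimension at least three is a principal orbit of the isotropy representation of a symmetric space. The hypersurfaces in the row (B, $k=2$) are classified in \cite{chi}, and include inhomogeneous examples. The proofs below use only Definition~\ref{def:spec}, not the table.

\begin{table}[h]
\begin{tabular}{|c|c|p{0.48\linewidth}|p{0.23\linewidth}|}
\hline
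\textbf{Type}&$k$&\textbf{Space}&\textbf{Eigenvalues}\\ \hline
A&$1$&$\R$ (one mean-field coordinate)&$z$\\ \hline
B&$1$&$\R^p$, $p\ge2$ (radial)&$|z|$\\ \hline
A&$2$&$(s,v)\in\R\times\R^p$, $p\ge2$&$(s\pm|v|)/\sqrt2$\\ \hline
D&$2$&$(u,v)\in\R^p\times\R^{p'}$, $p,p'\ge2$&$(|u|\pm|v|)/\sqrt2$\\ \hline
A&$\ge3$&Hermitian $k\times k$ matrices over $\R,\mathbb C,\mathbb H$, and over $\mathbb O$ if $k=3$&matrix eigenvalues\\ \hline
B&$2$&ambient space of an isoparametric hypersurface of a sphere with four principal curvatures&coordinates on $\Sigma$\\ \hline
B, D&$\ge3$&isotropy representation of a symmetric space with this Weyl group, such as $k\times p$ matrices with $p\ge k$&(signed) singular values\\ \hline
\end{tabular}
\caption{All spectral systems.}\label{tab:list}
\end{table}

Now let $\R^d=E_1\oplus\dots\oplus E_m$ be an orthogonal decomposition, with a spectral system on each summand, and let $c\in\R^d$. The associated \emph{spectral group} consists of the maps
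\[
c+(z_1,\dots,z_m)\longmapsto c+\big(S_{h_1}(z_1),\dots,S_{h_m}(z_m)\big),\qquad h_1,\dots,h_m\text{ admissible}.
\]

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $d\ge1$.
\begin{enumerate}[(i)]
\item Every spectral group is a convex compatible group.
\item Every convex compatible group on $\R^d$ is contained in a spectral group.
\item No spectral group is properly contained in a convex compatible group.
\end{enumerate}
\end{theorem}

\begin{corollary}
In the plane, the maximal convex compatible groups are the mean-field groups of orthonormal bases and the radial groups about points. In $\R^3$ there are four, up to rigid motions: mean-field, radial, the product of a planar radial group with the group of a line, and the eigenvalue maps of symmetric $2\times2$ matrices.
\end{corollary}

\begin{proof}
Count dimensions in Table~\ref{tab:list}. Symmetric $2\times2$ matrices are the row (A, $k=2$) with $p=2$.
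\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to treat one spectral system. Let $H'=h$, and put $f(z)=\sum_iH(t_i)$. This is well defined because $H$ is even in types B and D.

We first show that $f$ is analytic. Let $P_z(\zeta)=\prod_i(\zeta-t_i)$ in type A, and $P_z(\zeta)=\prod_i(\zeta^2-t_i^2)$ otherwise. By (T3), the coefficients of $P_z$ are polynomials in $z$. Its roots lie in $[-|z|,|z|]$. For $z$ in a bounded set, choose a contour that surrounds these intervals and stays in a neighborhood where $H$ is holomorphic. The integral
\[
\frac1{2\pi i}\oint H(\zeta)\,\frac{P_z'(\zeta)}{P_z(\zeta)}\,d\zeta
\]
is analytic in $z$, and it equals $f(z)$ in type A and $2f(z)$ otherwise.

If $y$ is off the focal hyperplanes, then $(x,y)\mapsto\varphi_x(y)$ is a local diffeomorphism by \eqref{eq:wein}. Since $f(\varphi_x(y))$ does not depend on $x$, the gradient of $f$ at $\varphi_x(y)$ is the right side of \eqref{eq:Sh}. By continuity this holds for all $y$. So $S_h=\nabla f$ is well defined and analytic.

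Differentiate \eqref{eq:Sh} in $y$, and in $x$ using \eqref{eq:wein}. Each $L_\alpha$ is a multiple of $t_i-t_j$, $t_i+t_j$ or $t_i$. Hence, off the focal hyperplanes, $DS_h$ acts as the scalar
\begin{equation}\label{eq:eig}
h'(t_i)\ \text{ on }\varphi_x(e_i),\qquad h[t_i,t_j],\ \ h[t_i,-t_j]\ \text{ or }\ h[t_i,0]\ \text{ on }T_\alpha(x).
\end{equation}
By continuity, all eigenvalues of $DS_h(z)$ lie in $h'([-|z|,|z|])$ for every $z$. For admissible $h$, the Jacobian is therefore positive definite.

Finally, \eqref{eq:Sh} shows that $S_h\circ S_{\tilde h}=S_{h\circ\tilde h}$ and that $S_h$ is linear in $h$. The admissible functions form a convex group.
\end{proof}

\section{Completeness of the List}\label{sec:proof}

This section proves Theorem~\ref{thm:main}(ii). Let $G\ne\{\id\}$ be a convex compatible group. Define
\[
\mathcal V=\operatorname{span}\{g-\id:g\in G\},\qquad N_x=\{u(x):u\in\mathcal V\},\qquad \Sigma_x=x+N_x .
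\]
Every $u\in\mathcal V$ is an analytic gradient field. Let $\A_x$ be the matrix algebra generated by $\{Dg(x):g\in G\}$. It contains $I$, and it contains $Du(x)$ for every $u\in\mathcal V$.

The argument has three parts. We show that $G$ acts coordinatewise on the affine hull of each orbit. We then show that a submanifold orthogonal to these hulls is isoparametric. Last, we identify its Weyl group.

\subsection{The action along an orbit}

\begin{lemma}\label{lem:comm}
The algebra $\A_x$ is commutative, and $\A_{g(x)}=\A_x$ for every $g\in G$.
\end{lemma}

\begin{proof}
For $g,\tilde g\in G$, the matrix $D(\tilde g\circ g^{-1})(g(x))=D\tilde g(x)Dg(x)^{-1}$ is symmetric. Hence the symmetric matrices $D\tilde g(x)$ and $Dg(x)$ commute. Next,
\[
D\tilde g(g(x))=D(\tilde g\circ g)(x)\,Dg(x)^{-1}\in\A_x,
\]
so $\A_{g(x)}\subset\A_x$. Using $g^{-1}$ gives the reverse inclusion.
\end{proof}

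\begin{lemma}\label{lem:flat}
For all $x\in\R^d$ and $g\in G$, we have $g(\Sigma_x)=\Sigma_x$ and $Dg(y)\in\A_x$ for every $y\in\Sigma_x$. The algebra $\A_x$ preserves $N_x$ and $N_x^\perp$.
\end{lemma}

\begin{proof}
The orbit $Gx$ is convex and has affine hull $\Sigma_x$, so it contains a nonempty relatively open subset of $\Sigma_x$. On the orbit we have $g(y)\in\Sigma_x$, and $Dg(y)\in\A_x$ by Lemma~\ref{lem:comm}. Both are affine conditions on analytic functions of $y$, so they hold on all of $\Sigma_x$. Applying this to $g^{-1}$ gives $g(\Sigma_x)=\Sigma_x$. Differentiating along $\Sigma_x$ gives $Dg(x)N_x\subset N_x$. By symmetry, $N_x^\perp$ is preserved too.
\end{proof}

We call the joint eigenspaces of $\A_x$ in $N_x$ the \emph{blocks} at $x$. In any orthonormal basis of $N_x$ adapted to the blocks, $Dg(y)|_{N_x}$ is diagonal for all $y\in\Sigma_x$. Thus
\begin{equation}\label{eq:coord}
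g|_{\Sigma_x}(t_1,t_2,\dots)=\big(h_1(t_1),h_2(t_2),\dots\big),
\end{equation}
where the $h_i$ are analytic bijections of $\R$ with positive derivative. If two basis vectors lie in one block, then $h_i'(t_i)=h_j'(t_j)$ for all $t_i$ and $t_j$, so both sides are constant. Therefore
\begin{equation}\label{eq:bigblock}
\text{on a block of dimension at least two, }g\text{ acts as }y\mapsto a_gy+b_g\text{ with }a_g\in\R .
\end{equation}

\subsection{The orthogonal submanifold}
Let $r=\max_x\dim N_x$. Choose $x_0$ and $u_1,\dots,u_r\in\mathcal V$ such that the vectors $u_i(x_0)$ are independent, and write $u_i=\nabla f_i$. Let $\Omega$ be the open set on which $u_1,\dots,u_r$ are independent. There they span $N_x$. Let $M$ be the connected component of $x_0$ in
\[
\{x\in\Omega:f_i(x)=f_i(x_0)\text{ for all }i\}.
\]
It is an embedded submanifold whose normal space at $x$ is $N_x$. Write $\Sigma=\Sigma_{x_0}$.

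\begin{lemma}\label{lem:par}
The submanifold $M$ is closed, every $u\in\mathcal V$ is a parallel normal field on $M$, and
\begin{equation}\label{eq:equiv}
g(\varphi_x(y))=\varphi_x(g(y))\qquad\text{for all }g\in G,\ x\in M,\ y\in\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}, $Du(x)$ preserves the tangent space $N_x^\perp$, so $u$ is parallel. Inner products of parallel fields are constant on $M$. The Gram matrix of $u_1,\dots,u_r$ is therefore constant on the closure of $M$. So the closure lies in $\Omega$, and $M$ is closed.

For $\tilde g\in G$, the field $\tilde g-\id$ is parallel, which means that $\varphi_x(\tilde g(x_0))=\tilde g(x)$. Hence at $y=\tilde g(x_0)$ both sides of \eqref{eq:equiv} equal $g(\tilde g(x))$. These points $y$ cover an open subset of $\Sigma$, and both sides are analytic in $y$.
\end{proof}

\begin{lemma}\label{lem:iso}
The submanifold $M$ is isoparametric.
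\end{lemma}

\begin{proof}
For $y\in\Sigma$, the vectors $u_i(y)$ lie in $N_{x_0}$ because $G$ preserves $\Sigma$. Let $\Delta(y)$ be their determinant in a fixed basis of $N_{x_0}$. The function $\Delta$ is analytic, and $\Delta(x_0)\ne0$.

Fix a parallel field $\xi$. Suppose that $\Sh_\xi v=\kappa v$ at some $x\in M$, with $v\ne0$ and $\kappa\ne0$. Consider
\[
Z=\{y\in\Sigma:\partial_v\varphi_x(y)=0\}.
\]
The map $y\mapsto\partial_v\varphi_x(y)$ is affine and equals $v$ at $x_0$. It vanishes at $y_*=x_0+\xi(x_0)/\kappa$. So $Z$ is a proper affine subspace of $\Sigma$ containing $y_*$. Differentiating \eqref{eq:equiv} in $x$ gives
\[
Dg(\varphi_x(y))\,\partial_v\varphi_x(y)=\partial_v\varphi_x(g(y)),
\]
so $g(Z)\subset Z$ for every $g\in G$. All vectors $u(y_*)$ with $u\in\mathcal V$ are therefore tangent to $Z$, and $\Delta(y_*)=0$.

The analytic function $s\mapsto\Delta(x_0+s\xi(x_0))$ is nonzero at $s=0$, so it has at most countably many zeros. We have shown that the eigenvalues of $\Sh_\xi$, at all points of $M$, lie in one countable set. The ordered eigenvalues are continuous on the connected manifold $M$. They are therefore constant.
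\end{proof}

\subsection{The Weyl group}
Theorem~\ref{thm:terng} now applies to $M$. Translate so that a fixed point of $\Wy$ in $\Sigma$ is the origin. Then $\Sigma=N_{x_0}$.

\begin{lemma}\label{lem:weyl}
On $\Sigma$, every $g\in G$ commutes with every $w\in\Wy$.
\end{lemma}

\begin{proof}
Let $y\in\Sigma$ have trivial stabilizer in $\Wy$, and put $g_s=(1-s)\id+sg\in G$. By (T2), $wy=\varphi_x(y)$ for some $x\in M$. Using \eqref{eq:equiv}, Lemma~\ref{lem:flat} and (T2) again,
\[
g_s(wy)=\varphi_x(g_s(y))\in M_{g_s(y)}\cap\Sigma=\Wy g_s(y).
\]
The points $w'y$, $w'\in\Wy$, are distinct. By continuity, $g_s(wy)=wg_s(y)$ for small $s$. Both sides are affine in $s$, so they agree at $s=1$. Points with trivial stabilizer are dense in $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:frame}
There is an orthonormal basis $e_1,\dots,e_r$ of $\Sigma$, adapted to the blocks at $x_0$, in which every reflection in $\Wy$ has a normal vector of the form $e_i$ or $e_i\pm e_j$.
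\end{lemma}

\begin{proof}
Let $w\in\Wy$ be a reflection with normal vector $\nu$. On $\Sigma$, Lemma~\ref{lem:weyl} gives $w\,Dg(y)\,w=Dg(wy)$. By Lemma~\ref{lem:flat}, conjugation by $w$ preserves the algebra $\A_{x_0}|_\Sigma$. So $w$ permutes the blocks.

Suppose that $w$ moves a block $B$ to a different block. Then $v\mapsto v-wv$ is injective on $B$ and takes values in $\R\nu$. So $B$ and $wB$ are lines, and $\nu$ is proportional to the sum or difference of their unit vectors.

Otherwise $w$ preserves every block, and $\nu$ lies in a single block. Fix a block $B$ of dimension at least two, and let $R$ be the span of the reflection normals that lie in $B$. Since the map in \eqref{eq:bigblock} commutes with these reflections, $b_g\perp R$. The projection of $g(x_0)-x_0$ onto $R$ is thus $(a_g-1)$ times the projection of $x_0$. The vectors $g(x_0)-x_0$ span $\Sigma$, so $\dim R\le1$. It remains to choose, in each such block, an orthonormal basis that extends a basis of $R$.
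\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By (T1), $M=M_0\times F$, where $F$ is a linear subspace and $M_0\subset F^\perp$ is compact. We have $\varphi_{x+v}(y)=\varphi_x(y)+v$ for $v\in F$. By (T2) and \eqref{eq:equiv}, each $g\in G$ is the product of a map of $F^\perp$ and the identity of $F$. Split $F$ into orthogonal lines, each with the system (A, $k=1$). It remains to describe $g$ on $F^\perp$.

Take the basis from Lemma~\ref{lem:frame}. Join $i$ and $j$ when $e_i-e_j$ or $e_i+e_j$ is the normal of a reflection in $\Wy$, and consider a connected component of this graph. After changing the signs of some basis vectors, the normals along a spanning tree are all of the form $e_i-e_j$. So $\Wy$ contains all permutations of the component. The factor of $\Wy$ acting on the component has type B if some $e_i$ in it is a normal. Otherwise it has type D if some $e_i+e_j$ is a normal, and type A if not. By (T4), $F^\perp$ splits into spectral systems, one for each component.

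On $\Sigma$, the map $g$ has the form \eqref{eq:coord}. It commutes with the permutations, so the functions $h_i$ agree within each component. In types B and D it also commutes with sign changes, so the common function is odd. By \eqref{eq:equiv}, $g$ is the product of the corresponding maps \eqref{eq:Sh}.
\end{proof}

\section{Variational Inference over Spectral Groups}\label{sec:vi}

\subsection{The algorithm}
The method of \cite{jcp} carries over to every spectral group. We state it for one spectral system, and products are treated in the same way. Let the reference $\sigma$ have a density, finite entropy and a finite second moment, and let $Z\sim\sigma$. Up to an additive constant, $\KL((S_h)_\sharp\sigma\|\pi)$ equals
\[
\mathcal F(h)=\E\big[U(S_h(Z))-\log\det DS_h(Z)\big].
\]
The determinant is explicit by \eqref{eq:eig}. For matrices, evaluating the integrand takes one eigenvalue or singular value decomposition and one evaluation of $U$.

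Let $\mathcal D$ be a finite-dimensional space of analytic functions with bounded derivatives, odd in types B and D. Give it the Euclidean norm $\|\psi\|=\|S_\psi\|_{L^2(\sigma)}$, and set
\[
\Upsilon=\max_{\|\psi\|=1}\E\|DS_\psi(Z)\|_{\mathrm F}^2 .
\]

\begin{proposition}\label{prop:alg}
Suppose that $\alpha I\preceq\nabla^2U\preceq\beta I$ with $\alpha>0$. Let $\mathcal C\subset\mathcal D$ be nonempty, closed and convex, with $h'\ge a>0$ for all $h\in\mathcal C$. Put $L=\beta+\Upsilon/a^2$. Let $h_j$ be the iterates of projected gradient descent for $\mathcal F$ on $\mathcal C$, with exact gradients and step size $1/L$. Then $\mathcal F$ has a unique minimizer $h_*$ in $\mathcal C$, and the corresponding measures satisfy
\[
W_2^2(q_j,q_*)\le(1-\alpha/L)^j\,W_2^2(q_0,q_*).
\]
\end{proposition}

\begin{proof}
The second derivative of $\mathcal F$ at $h\in\mathcal C$ in the direction $\psi$ is
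\[
\E\big\langle S_\psi,\nabla^2U(S_h)S_\psi\big\rangle+\E\tr\big[(DS_h^{-1}DS_\psi)^2\big].
\]
By \eqref{eq:eig}, it lies between $\alpha\|\psi\|^2$ and $L\|\psi\|^2$. Each projected gradient step therefore contracts $\|h_j-h_*\|^2$ by the factor $1-\alpha/L$ \cite[proof of Theorem 3.10]{bubeck}. Conclude with \eqref{eq:isoG}.
\end{proof}

\subsection{Separation from the standard families}
Let $E$ be the space of complex Hermitian $n\times n$ matrices, with inner product $\tr XY$ and dimension $d=n^2$. Take $\sigma=\mathcal N(0,I_d/n)$, and consider
\[
\pi_n(dX)\propto\exp\big(-n\tr V(X)\big)\,dX .
\]
If $\frac12\le V''\le2$, then \eqref{eq:eig} shows that the Hessian of $n\tr V$ lies between $\frac n2I_d$ and $2nI_d$.

\begin{theorem}\label{thm:sep}
There exist an analytic $V$ with $\frac12\le V''\le2$, an admissible $h$ with $\frac12\le h'\le2$, and constants $c,n_0>0$ such that the following hold.
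\begin{enumerate}[(i)]
\item For every $n$, $\KL((S_h)_\sharp\sigma\,\|\,\pi_n)\le2$.
\item Let $n\ge n_0$. If $q$ is a product measure in some orthonormal basis of $E$, or is radially symmetric about some point of $E$, then $\KL(q\|\pi_n)\ge c\,d$.
\end{enumerate}
\end{theorem}

Part (ii) covers all Gaussians, since a Gaussian is a product measure in the eigenbasis of its covariance. The proof is in Appendix~\ref{ap:sep}.

\begin{remark}
For these targets and a fixed dictionary $\mathcal D$, the contraction factor in Proposition~\ref{prop:alg} stays away from $1$ as $n\to\infty$. Indeed, $\E\|DS_\psi\|_{\mathrm F}^2\le n^2\|\psi'\|_\infty^2$. By Wigner's theorem, $\|\psi\|^2/n$ converges to the squared $L^2$ norm of $\psi$ under the semicircle law. Hence $\Upsilon=O(n)$ and $L/\alpha=O(1)$.
\end{remark}

\section{Conditions on the Group}\label{sec:conditions}

\subsection{Analyticity}
The usual nonsmooth families arise from spectral groups by taking closures. If $h$ is nondecreasing and Lipschitz, and odd where required, convolve it with a Gaussian of width $\eps$ and add $\eps\,\id$. The result is admissible, and its spectral map converges in $L^2(\sigma)$, as $\eps\to0$, to the map defined by \eqref{eq:Sh} for $h$.

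For groups that are merely smooth, Theorem~\ref{thm:main}(ii) fails. Let $K\subset\R^2$ be a filled ellipse that is not a disk. Write a point outside $K$ as $b+t\nu(b)$, where $b\in\partial K$ and $\nu$ is the outer unit normal. Let $h$ be a smooth increasing diffeomorphism of $[0,\infty)$ that equals the identity near $0$. Define
\[
g=\id\ \text{ on }K,\qquad g(b+t\nu(b))=b+h(t)\nu(b).
\]
These maps form a convex group. In the normal and tangent directions, $Dg$ is diagonal with entries $h'(t)$ and $(1+\kappa h(t))/(1+\kappa t)$, where $\kappa>0$ is the curvature at $b$. So $Dg$ is symmetric positive definite. Its eigenframe is neither constant nor radial.

\subsection{Translations}
A variational family is often required to be closed under all shifts. In that case the answer needs neither analyticity nor convexity.

\begin{proposition}
Let $G$ be a group of $C^1$ diffeomorphisms of $\R^d$ with symmetric positive definite Jacobians. If $G$ acts transitively, for instance if it contains all translations, then its elements are coordinatewise in one common orthonormal basis.
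\end{proposition}

\begin{proof}
Lemma~\ref{lem:comm} uses only the chain rule. By transitivity, $\A_x$ is one commutative algebra of symmetric matrices, independent of $x$. In a basis that diagonalizes it, every $Dg$ is diagonal everywhere.
\end{proof}

\subsection{Scope}
Condition (iii) of Proposition~\ref{prop:families} is what makes a short list possible. Every single Wasserstein geodesic is flat and geodesically convex, whatever its transport map is. We do not classify such reference-dependent families, and we do not classify nontransitive groups that fail to be convex.

\appendix

\section{Maximality of the Spectral Groups}\label{ap:max}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $G$ be a spectral group contained in a convex compatible group $G'$. Primes denote the objects of Section~\ref{sec:proof} for $G'$. By analyticity, $\dim N'_x$ is maximal on a dense open set. Choose $x_0$ in this set such that, in every factor, its eigenvalues are nonzero and have distinct absolute values. Write $e_i$ for the transported frame vectors at $x_0$, over all factors.

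Consider profiles $h(t)=t+\eps P(t)e^{-t^2}$, where $P$ is a polynomial, odd where required. They are admissible for small $\eps$. By Hermite interpolation, the values and first derivatives of $Pe^{-t^2}$ at the eigenvalues can be prescribed freely. Prescribing the values shows that $N_{x_0}=\operatorname{span}\{e_i\}$. Now set all values to zero and one derivative to be nonzero. By \eqref{eq:eig}, this shows that $e_ie_i^\top\in\A_{x_0}\subset\A'_{x_0}$. Since $N_{x_0}\subset N'_{x_0}$, each line $\R e_i$ is a block for $G'$.

Suppose that $G'$ had another block $B$ at $x_0$. Then $B\perp N_{x_0}$. By \eqref{eq:coord} for $G'$, the scalar by which $Dg(y)$ acts on $B$ is constant for $y\in\Sigma_{x_0}$. On the other hand, $B$ has a nonzero projection onto some $T_\alpha$. For $g\in G$, this scalar must then equal the divided difference that \eqref{eq:eig} assigns to $T_\alpha$. That divided difference is not constant when $h$ is not affine, a contradiction.

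So $N'_{x_0}=N_{x_0}$, and the blocks of $G'$ are the lines $\R e_i$. Carry out the construction of Section~\ref{sec:proof} for $G'$, with $u_1,\dots,u_r$ chosen in $\mathcal V$. Their potentials are constant on the parallel submanifolds that define $G$. The construction therefore returns the parallel submanifold through $x_0$, which has the same focal hyperplanes and Weyl group as before. By \eqref{eq:coord}, \eqref{eq:equiv} and Lemma~\ref{lem:weyl}, every element of $G'$ is obtained by parallel transport from a coordinatewise map commuting with this Weyl group. Hence $G'\subset G$.
\end{proof}

\section{Proof of the Separation Theorem}\label{ap:sep}

Write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $X$, and $L_X$ for their empirical measure. Let $\omega$ be the semicircle law on $[-2,2]$. Besides Gaussian concentration and the Gaussian Poincar\'e inequality, we use four published facts.
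\begin{enumerate}[(F1)]
\item The Hoffman--Wielandt inequality $|X-Y|\ge\sqrt n\,W_2(L_X,L_Y)$, and Wigner's theorem in the form $\E_\sigma W_2^2(L_X,\omega)\to0$ \cite{agz}.
\item The distribution functions of $\E_\sigma L_X$ and $\omega$ differ by at most $C/n$ \cite{gt}. Together with the Gaussian tail bound for $\|X\|_{\mathrm{op}}$ beyond $3$, this gives $W_1(\E_\sigma L_X,\omega)\le C/n$.
\item If $\nabla^2U\succeq\alpha I$, then $W_2^2(q,\pi)\le\frac2\alpha\KL(q\|\pi)$ \cite{ov}.
\item Let $Z$ be standard Gaussian, and suppose that $|\nabla f|\le c_1$ and $\|\nabla^2f\|_{\mathrm{op}}\le c_2$. Then the total variation distance from $f(Z)$ to the Gaussian with the same mean and variance is at most $2\sqrt5\,c_1c_2/\operatorname{Var}f(Z)$ \cite[Theorem 2.2]{chatterjee}.
\end{enumerate}

\subsection{The target}
Let $\phi(x)=xe^{-x^2/2}$ and $h=\id+\eps\phi$, where $\eps>0$ is a small absolute constant. Put
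\[
K(x,y)=\log h[x,y],\qquad k(x)=\int K(x,y)\,\omega(dy),
\]
and define $V$ by
\begin{equation}\label{eq:V}
V(h(x))=\tfrac12x^2+2k(x).
\end{equation}

Consider functions of the form $\int e^{i(sx+ty)}\,\mathfrak m(ds,dt)$, where $\mathfrak m$ is a complex measure. With the norm $\int(1+|s|+|t|)^2\,d|\mathfrak m|$, they form a Banach algebra. This algebra contains $\phi[x,y]=\int_0^1\phi'(\theta x+(1-\theta)y)\,d\theta$, because $\phi'$ is a Schwartz function. Expanding $K=\log(1+\eps\phi[\cdot,\cdot])$ as a power series gives
\begin{equation}\label{eq:fourier}
K(x,y)=\int e^{i(sx+ty)}\,\mathfrak m(ds,dt),\qquad\int(1+|s|+|t|)^2\,d|\mathfrak m|\le C\eps .
\end{equation}
In particular $|k'|,|k''|\le C\eps$. Since $x\phi''(x)$ is bounded,
\[
V''(h(x))=\frac{1+2k''(x)}{h'(x)^2}-\frac{(x+2k'(x))\,h''(x)}{h'(x)^3}=1+O(\eps)
\]
uniformly in $x$. For small $\eps$, both $V''$ and $h'$ therefore lie in $[\frac12,2]$. The function $V$ is analytic because $h$ and $k$ are.

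\subsection{The upper bound}
Let $p=(S_h)_\sharp\sigma$. For complex Hermitian matrices, each $T_\alpha$ has dimension two, so \eqref{eq:eig} gives $\det DS_h(X)=\prod_{i,j}h[\lambda_i,\lambda_j]$. The density of $(S_h^{-1})_\sharp\pi_n$ is thus proportional to
\[
\exp\Big(-n\sum_iV(h(\lambda_i))+\sum_{i,j}K(\lambda_i,\lambda_j)\Big).
\]
By \eqref{eq:V}, its density with respect to $\sigma$ is proportional to $e^Q$, where
\[
Q=n^2\iint K\,d(L_X-\omega)\,d(L_X-\omega).
\]
Since $\KL$ is invariant under diffeomorphisms,
\begin{equation}\label{eq:KLQ}
\KL(p\|\pi_n)=\log\E_\sigma e^Q-\E_\sigma Q\le2\log\E_\sigma e^{|Q|}.
\end{equation}

For $s\ne0$, let $Y_s=\frac n{|s|}\int e^{isx}\,d(L_X-\omega)$. Its real and imaginary parts are $\sqrt n$-Lipschitz in $X$, and $|\E_\sigma Y_s|\le C$ by (F2). The measure $\sigma$ has covariance $I_d/n$. By Gaussian concentration, there is an absolute $c_0>0$ such that $\E_\sigma e^{c_0|Y_s|^2}\le2$ for all $s$ and $n$. By \eqref{eq:fourier},
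\[
|Q|\le\int\frac{|Y_s|^2+|Y_t|^2}2\,|st|\,d|\mathfrak m| .
\]
Take $\eps$ so small that $\int|st|\,d|\mathfrak m|\le c_0$. Jensen's inequality then gives $\E_\sigma e^{|Q|}\le2$. By \eqref{eq:KLQ}, $\KL(p\|\pi_n)\le2\log2$, which proves (i).

\subsection{The lower bound}
By (F3) and part (i), $W_2^2(p,\pi_n)\le8/n$. Also by (F3), $\KL(q\|\pi_n)\ge\frac n4W_2^2(q,\pi_n)$. It therefore suffices to prove that $W_2(q,p)\ge c\sqrt n$, and we may assume that $q$ has a finite second moment. Since $h$ is not linear on $[-2,2]$,
\[
\delta:=\min_{a\in\R}\|h-a\,\id\|_{L^2(\omega)}\in(0,1).
\]

\emph{Radial measures.} The function $h$ is odd, so $p$ has mean zero. Centering $q$ can thus only decrease $W_2(q,p)$. We may take $q$ to be the law of $R\Theta$, where $\Theta$ is uniform on the sphere of radius $\sqrt n$ and $R\ge0$ is independent of $\Theta$.

We have $\E_p|X|^2\le4n$. If $\E R^2>16$, comparing second moments gives $W_2(q,p)\ge2\sqrt n$. Suppose instead that $\E R^2\le16$. For $a\ge0$, monotonicity gives
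\[
W_2\big((a\,\id)_\sharp\omega,h_\sharp\omega\big)=\|a\,\id-h\|_{L^2(\omega)}\ge\delta .
\]
By (F1), every coupling of $R\Theta$ with $X\sim p$ satisfies
\[
\frac{|R\Theta-X|}{\sqrt n}\ge\delta-R\,W_2(L_\Theta,\omega)-W_2(L_X,h_\sharp\omega).
\]
The last two terms tend to zero in $L^2$, uniformly in the law of $R$. This follows from (F1), because $\Theta$ is a normalized sample of $\sigma$ independent of $R$, and $h$ is Lipschitz. Hence, for large $n$,
\begin{equation}\label{eq:radial}
W_2(q,p)\ge\tfrac12\delta\sqrt n\qquad\text{for every radial }q.
\end{equation}

\emph{Marginals of $p$.} For a unit vector $e\in E$ and a standard Gaussian $Z$ on $E$, put
\[
f_e(Z)=\sqrt n\,\big\langle e,S_h(Z/\sqrt n)\big\rangle .
\]
This variable is centered, and $|\nabla f_e|\le2$. Its variance is at most $4$ by the Poincar\'e inequality. It is at least $|\E\nabla f_e|^2\ge(\E\langle e,DS_h\,e\rangle)^2\ge\frac14$.

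By Duhamel's formula, the second derivative of $X\mapsto e^{isX}$ in directions $A,B$ has Frobenius norm at most $s^2|A||B|$. Writing $\phi$ as a Fourier integral gives $\|\nabla^2f_e\|_{\mathrm{op}}\le C/\sqrt n$. By (F4), $f_e$ is within $C/\sqrt n$ in total variation of the centered Gaussian with the same variance. The fourth moments are uniformly bounded, so the $W_2$ distance between these laws tends to zero uniformly in $e$.

The measure $p$ is invariant under unitary conjugation, which acts irreducibly on traceless Hermitian matrices. Hence there are $a,b\in[\frac12,2]$, depending on $n$, such that
\[
\operatorname{Var}f_e=a^2+(b^2-a^2)\big\langle e,I_n/\sqrt n\big\rangle^2 .
\]
Over any orthonormal basis of $E$, the squared inner products in this formula sum to $1$. Let $p_1,\dots,p_d$ be the marginals of $p$ in such a basis. Put $\bar p=\bigotimes_ip_i$ and $\gamma=\mathcal N(0,a^2I_d/n)$. Then, uniformly over bases,
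\begin{equation}\label{eq:marg}
W_2^2(\bar p,\gamma)=\sum_{i=1}^dW_2^2\big(p_i,\mathcal N(0,a^2/n)\big)\le\frac{o(d)+O(1)}n=o(n).
\end{equation}

\emph{Product measures.} Let $q=\bigotimes_iq_i$ in this basis. Every coupling of $q$ and $p$ induces couplings of their marginals, so
\[
W_2^2(q,\bar p)=\sum_iW_2^2(q_i,p_i)\le W_2^2(q,p).
\]
The measure $\gamma$ is radial. By \eqref{eq:radial}, \eqref{eq:marg} and the triangle inequality,
\[
\tfrac12\delta\sqrt n\le W_2(\gamma,\bar p)+W_2(\bar p,q)+W_2(q,p)\le o(\sqrt n)+2W_2(q,p).
\]
Thus $W_2(q,p)\ge\delta\sqrt n/5$ for large $n$, which proves (ii). \qed

\end{document}
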